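\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\renewcommand{\labelenumi}{(\roman{enumi})}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\Dom}{dom}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\{0,1\}^*}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Limits of Optimal Prefix-Free Machines as Instantaneous Codes for Unknown Letter Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\boldmath
An optimal prefix-free machine is an instantaneous code in which a symbol $s$ may have many codewords. Tadaki studied their number and their distribution by length. We ask how far his results extend when the letters $0$ and $1$ have costs which the sender knows and the machine does not. Costs are bounded, and are normalized so that each position has capacity one bit. If they may vary with the position within a fixed range, then for every prefix-free machine and every $s$, some costs in that range make each codeword of $s$ cost at least $H(s)+2\log_2H(s)-O(1)$, where $H$ is program-size complexity. We construct an optimal machine which comes within $\log_2\log_2H(s)+O(1)$ of this bound for all costs in the range. Any such machine needs exponentially many codewords for $s$, as a function of $H(s)$. If the costs do not vary with the position, one machine attains $H(s)+O(1)$ for all of them, with a constant depending on the costs. For this, order $n^{3/2}$ codewords are necessary and sufficient in the worst case over symbols of length $n$.
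\end{abstract}

\section{Introduction}

Algorithmic information theory measures the information in a finite binary string $s$ by its \textit{program-size complexity} $H(s)$, the least length of an input on which an optimal prefix-free machine prints $s$. Chaitin~\cite{C75} pictured this machine as the receiver on a noiseless channel, with its halting inputs as the codewords of an instantaneous code.

Tadaki~\cite{T10} examined an unusual feature of this code, namely that one symbol can have several codewords. He showed that an optimal machine can be modified, with no change in its complexity function, so that the number of codewords of $s$ has a computable bound. His bound is exponential in the length of the first codeword found. He also showed that $s$ has at most $2^{n-H(n,s)+O(1)}$ codewords of length at most $n$, where $H(n,s)$ is the complexity of the pair, and that some optimal machine attains this number.

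Length is the right measure when both letters cost the same. When they do not, a supply of codewords has a use: the sender can choose one that is cheap under the current costs, and the receiver need not know what the costs are. This suggests a stronger form of both of Tadaki's questions. Can the codewords of $s$ be distributed so that, whatever the costs, one of them costs only $H(s)+O(1)$? How many codewords does that take? We consider bounded costs, normalized so that each position has capacity one bit (Section~\ref{costs}).

Section~\ref{number} concerns the number of codewords. We prove the following.
(i) Every optimal machine can be modified, keeping its complexity function, so that it attains $H(s)+O(1)$ for every choice of position-independent costs and has $O(\abs{s}^{3/2})$ codewords for $s$.
(ii) The exponent $3/2$ cannot be lowered, even if the machine only has to serve a set of costs of positive measure.
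(iii) If the costs may vary with the position within a fixed range, then an overhead of $o(H(s))$ for all such costs requires $2^{\Omega(H(s))}$ codewords.

Section~\ref{distribution} concerns the distribution of codewords and contains our main result. For position-dependent costs, no number of codewords gives a constant overhead. Fix any range of costs around the equal ones, however narrow. For every prefix-free machine and \textit{every} $s$, some costs in the range make all codewords of $s$ cost at least
\begin{equation*}
  H(s)+2\log_2H(s)-O(1).
\end{equation*}
On the other hand, there is an optimal machine which, for all costs in the range, offers a codeword of cost at most
\begin{equation*}
  H(s)+2\log_2H(s)+\log_2\log_2(H(s)+1)+O(1).
\end{equation*}
Thus the coefficient $2$ is exact. We do not close the doubly logarithmic gap.

Coding for unequal costs known to both parties goes back to Shannon~\cite{S48} and Krause~\cite{K62}; see also Golin and Li~\cite{GL}. The idea of giving a message many codewords, to exploit knowledge held only by the sender, is due to Kuznetsov and Tsybakov~\cite{KT74}. It is used with additive costs in steganography~\cite{FJF11}. We know of no earlier lower bound on the overhead in our setting beyond the one from Kraft's inequality, which does not exclude a constant. Other sources of ideas are named where we use them.

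\section{Preliminaries}

\subsection{Basic Notation}

We write $\N=\{0,1,2,\dotsc\}$ and $\N^+=\N\setminus\{0\}$, and identify $\N$ with $\X$ in the usual way. The length of a string $p$ is $\abs{p}$, and the size of a set $A$ is $\#A$. The logarithms $\log$ and $\ln$ have bases $2$ and $e$. The Euclidean inner product and norm are $\ip{\cdot}{\cdot}$ and $\norm{\cdot}$. We abbreviate ``recursively enumerable'' to ``r.e.'' Constants in $O(\cdot)$ may depend on the machines and on the parameter $\eps$ or $\delta$ under discussion, and on nothing else.

\subsection{Algorithmic Information Theory}

For the facts in this subsection see \cite{C75,DH10}. A \textit{prefix-free machine} $C$ is a partial recursive map from $\X$ to $\X$ whose domain is prefix-free. The elements of $C^{-1}(s)$ are the \textit{codewords} of $s$, and $H_C(s)$ is their least length. A prefix-free machine $V$ is \textit{optimal} if $H_V(s)\le H_C(s)+O(1)$ for each prefix-free machine $C$. We fix an optimal $U$, put $H=H_U$, and let $s^*$ be a shortest $U$-codeword of $s$. Then $H(s)\le2\abs{s}+O(1)$, and $H(n)\le2\log n+O(1)$ for $n\in\N^+$.

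\begin{theorem}[coding theorem; Levin, Chaitin]\label{coding}
Let $r\colon\X\to[0,\infty)$ be computably approximable from below, with $\sum_sr(s)<\infty$. Then there is $c$ such that $r(s)\le c2^{-H(s)}$ for all $s$.\hfill\IEEEQED
\end{theorem}

Solovay proved that $\Dom U$ has at most $2^{n-H(n)+O(1)}$ elements of length at most $n$ (see \cite[Theorem~10]{T10}). For $k\le n$ we have $H(n)\le H(n-k)+H(k)+O(1)$ and $H(k)\le k/2+O(1)$. Hence there is $c_0\in\N^+$ such that, for all $n,k\in\N$,
\begin{equation}\label{count}
  \#\{\,s\mid H(s)\le n-k\,\}\le c_02^{n-H(n)-k/2}.
\end{equation}

The next lemma inserts an arbitrary machine into an optimal one. The device of reusing a redundant codeword is taken from \cite[Theorem~9]{T10}; see also \cite[Proposition~2]{BKS25}.

\begin{lemma}\label{merge}
Let $V$ and $D$ be prefix-free machines, with $V$ optimal. There are an optimal prefix-free machine $W$ and a string $u$ such that $H_W=H_V$, $W(up)=D(p)$ for all $p\in\Dom D$, and $\#W^{-1}(s)\le\#D^{-1}(s)+O(\abs{s}+1)$.
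\end{lemma}

\begin{IEEEproof}
By \cite[Corollary~8]{T10}, the number of $V$-codewords of a symbol has no finite bound. So some symbol has distinct codewords $q,q'$ with $\abs{q'}\le\abs{q}$. Choose $d\in\N$ such that $H_V(s)\le2\abs{s}+d$ and $H_V(s)\le H_D(s)+d$ for all $s$. Delete $q$ from $\Dom V$. Of the remaining codewords of each $s$, keep only the first one enumerated of each length up to $2\abs{s}+d$. This preserves $H_V$. Finally put $u=q0^d$ and add the assignments $up\mapsto D(p)$. The domain stays prefix-free, and no new codeword of $s$ is shorter than $H_V(s)$.
\end{IEEEproof}

\subsection{Letter Costs}\label{costs}

A \textit{cost sequence} is a sequence $\theta=(\theta_1,\theta_2,\dotsc)$ of reals in $(0,1)$, not necessarily computable. In position $i$ of a codeword, the letter $1$ costs $-\log\theta_i$ and the letter $0$ costs $-\log(1-\theta_i)$. Thus $p$ costs $-\log\mu_\theta(p)$, where
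\begin{equation*}
  \mu_\theta(p)=\prod_{i:\,p_i=1}\theta_i\prod_{i:\,p_i=0}(1-\theta_i).
\end{equation*}
For a set $A$ of strings, $\mu_\theta(A)=\sum_{p\in A}\mu_\theta(p)$. We define
\begin{equation*}
  H_C^\theta(s)=\inf\{\,-\log\mu_\theta(p)\mid C(p)=s\,\}.
\end{equation*}
The machine $C$ has no access to $\theta$. For $\eps\in(0,1/2)$, let $\Theta_\eps$ be the set of cost sequences with all terms in $[\eps,1-\eps]$. For these sequences the infimum is attained whenever it is finite.

We identify $t\in(0,1)$ with the constant sequence $(t,t,\dotsc)$. Every pair of positive position-independent costs has this form after a change of unit, and $H_C^{1/2}=H_C$.

The benchmark is $H(s)$ for every $\theta\in\Theta_\eps$. Indeed, a code designed for $\theta$, with no computability requirement, attains cost $H(s)+O(1)$: take disjoint subintervals of $[0,1]$ of lengths $2^{-H(s)}$, and apply arithmetic coding with respect to $\mu_\theta$.

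Both of our constructions need a way to reserve a share of the code tree under all costs at once. For $\tau\in\X$, let $P(\tau)$ be the set of strings $u_1u_2\dotsm u_{\abs{\tau}}$ in which $u_i$ has length $i$ and parity $\tau_i$. We say that a string \textit{has header $\tau$} if it has a prefix in $P(\tau)$.

\begin{lemma}\label{header}\hfill
\begin{enumerate}
\item If $p,p'$ have headers $\tau,\tau'\in\Dom U$, respectively, and $p$ is a prefix of $p'$, then $\tau=\tau'$.
\item For each $\eps\in(0,1/2)$ there is $\kappa>0$ such that $\mu_\theta(P(\tau))\ge\kappa2^{-\abs{\tau}}$ for all $\tau$ and all $\theta\in\Theta_\eps$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
In (i), both $\tau$ and $\tau'$ are prefixes of the sequence of block parities of $p'$, and $\Dom U$ is prefix-free. In (ii), the block parities are independent under $\mu_\theta$, and the $i$th takes each value with probability at least $(1-(1-2\eps)^i)/2$. So we may take $\kappa=\prod_{i\ge1}(1-(1-2\eps)^i)$.
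\end{IEEEproof}

\section{The Number of Codewords}\label{number}

We begin with position-independent costs. Theorem~\ref{constupper} below gives a machine which serves all of them, and Theorem~\ref{constlower} shows that its number of codewords has the least possible order.

Put $\hat\mu(p)=\max_{t\in[0,1]}\mu_t(p)$, so that $\hat\mu(p)\ge2^{-\abs{p}}$. For nonempty $p$ the maximum is attained at the frequency $\hat t=\hat t(p)$ of ones in $p$. The quantity $\ln(\hat\mu(p)/\mu_t(p))$ is $\abs{p}$ times the relative entropy of $\hat t$ with respect to $t$. Pinsker's inequality and the $\chi^2$ bound therefore give
\begin{equation}\label{kl}
  2\abs{p}(\hat t-t)^2\le\ln\frac{\hat\mu(p)}{\mu_t(p)}
  \le\frac{\abs{p}(\hat t-t)^2}{t(1-t)}.
\end{equation}

For $n\in\N^+$, let $T_n$ be the set of prefix-minimal strings $p$ with $\hat\mu(p)\le2^{-n}$. They have length at least $n$. Stopping rules of this kind are used in universal variable-to-fixed length coding~\cite{VKV01}. For integers $0\le j\le\sqrt n$, let $Q(n,j)$ be the set of $p\in T_n$ which have a header in $U^{-1}(n)$ and satisfy $\lfloor\sqrt n\,\hat t(p)\rfloor=j$. These sets are uniformly r.e. By Lemma~\ref{header}~(i), they are pairwise disjoint and their union is prefix-free.

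\begin{lemma}\label{pools}
For each $\eps\in(0,1/2)$ there are $\gamma>0$ and $n_0$ with the following property. For all $t\in[\eps,1-\eps]$ and $n\ge n_0$, there is $j$ such that $\#Q(n,j)\ge\gamma2^{n-H(n)}$ and every $p\in Q(n,j)$ has $\mu_t(p)\ge\gamma2^{-n}$.
\end{lemma}

\begin{IEEEproof}
The strings in $P(n^*)$ have a common length $h=O(\log^2n)$. Take $n$ so large that $h\le\sqrt n$ and $5/\sqrt n\le\eps/2$. Then
\begin{equation}\label{near}
  \abs{\hat t(p)-t}\le5/\sqrt n\ \Longrightarrow\ \hat\mu(p)\le(1-\eps/2)^{\abs{p}}.
\end{equation}

Draw an infinite sequence from $\mu_t$, conditioned on having header $n^*$. Let $Y_l$ be the number of ones in positions $h+1,\dotsc,l$, minus $t(l-h)$. By Kolmogorov's maximal inequality, the probability that $\abs{Y_l}\ge2l/\sqrt n$ for some $l\in[2^in,2^{i+1}n]$ is at most
\begin{equation*}
  \frac{2^{i+1}n/4}{(2^{i+1}\sqrt n)^2}=2^{-i-3}.
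\end{equation*}
Sum over $i\in\N$. With probability at least $3/4$, every prefix $p$ of length at least $n$ satisfies $\abs{\hat t(p)-t}\le3/\sqrt n$. In that event \eqref{near} shows that some prefix lies in $T_n$. It lies in $Q(n,j)$ for one of the at most seven integers $j=\lfloor\sqrt n\,t'\rfloor$ with $\abs{t'-t}\le3/\sqrt n$. By Lemma~\ref{header}~(ii), one of these $j$ satisfies
\begin{equation*}
  \mu_t(Q(n,j))\ge\tfrac{3}{28}\kappa2^{-H(n)}.
\end{equation*}
Since $\mu_t(p)\le2^{-n}$ on $T_n$, the bound on $\#Q(n,j)$ follows.

Now let $p\in Q(n,j)$, and let $p'$ be $p$ without its last letter. Then $\abs{\hat t(p)-t}\le4/\sqrt n$ and $\abs{\hat t(p')-t}\le5/\sqrt n$. As $\hat\mu(p')>2^{-n}$, \eqref{near} gives $\abs{p'}=O(n)$. By \eqref{kl}, $\mu_t(p')\ge2^{-n-O(1)}$. Finally, $\mu_t(p)\ge\eps\mu_t(p')$.
\end{IEEEproof}

\begin{theorem}\label{constupper}
Let $V$ be an optimal prefix-free machine. There is an optimal prefix-free machine $W$ with the following properties.
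\begin{enumerate}
\item $H_W=H_V$.
\item For each $\eps\in(0,1/2)$ there is $d$ such that $H_W^t(s)\le H(s)+d$ for all $t\in[\eps,1-\eps]$ and all $s$.
\item $\#W^{-1}(s)=O((\abs{s}+1)^{3/2})$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Let $\nu(n)$ be the exponent of $2$ in $n\in\N^+$, and put
\begin{equation*}
  R_n=\{\,s\mid H(s)\le n-\nu(n)\ \&\ n\le3\abs{s}\,\}.
\end{equation*}
Enumerate the sets $R_n$ and $Q(n,j)$ without repetition. Let $D$ send the $i$th element of $Q(n,j)$ to the $i$th element of $R_n$ whenever both exist. Then $D$ is a prefix-free machine, and
\begin{equation*}
  \#D^{-1}(s)\le\sum_{n=1}^{3\abs{s}}(\sqrt n+1)=O(\abs{s}^{3/2}).
\end{equation*}

Given $\eps$, take $\gamma$ and $n_0$ from Lemma~\ref{pools}, and fix $k$ with $c_02^{-k/2}\le\gamma$. For each $s$ there is $n$ with $\nu(n)=k$ and
\begin{equation*}
  H(s)+k\le n<H(s)+k+2^{k+1}.
\end{equation*}
Apart from finitely many $s$, we have $n_0\le n\le3\abs{s}$, so $s\in R_n$. By \eqref{count}, $\#R_n\le\gamma2^{n-H(n)}$. Hence, for each $t\in[\eps,1-\eps]$, the set $Q(n,j)$ of Lemma~\ref{pools} contains a codeword of $s$. It follows that $H_D^t(s)\le n-\log\gamma=H(s)+O(1)$.

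Apply Lemma~\ref{merge} to $V$ and $D$. The prefix $u$ has bounded cost for $t\in[\eps,1-\eps]$, and so does a fixed $W$-codeword of each of the finitely many exceptional symbols.
\end{IEEEproof}

For the lower bound, put $\pi(A)=\int_0^1\mu_t(A)\,dt$. Given $\gamma\in(0,1)$, call a nonempty prefix-free set $A$ \textit{$\gamma$-balanced} if
\begin{equation*}
  \{\,t\in(0,1)\mid\exists\,p\in A\ \ \mu_t(p)>\gamma\pi(A)\,\}
\end{equation*}
has Lebesgue measure greater than $\gamma$. Such a set must have many elements on the scale of $\pi(A)$.

\begin{lemma}\label{balanced}
Let $B=16/\gamma^4$. If $A$ is $\gamma$-balanced and $P=\pi(A)\le B^{-2}$, then at least $\sqrt{-\log P}/B$ strings $p\in A$ satisfy $\gamma P<\hat\mu(p)\le BP$.
\end{lemma}

\begin{IEEEproof}
Consider those $p\in A$ for which the interval $I_p=\{t\in(0,1)\mid\mu_t(p)>\gamma P\}$ is nonempty. Write $\abs{I_p}$ for its length, and put $g_p=\ln(\hat\mu(p)/(\gamma P))>0$. The function $\ln\mu_t(p)$ is concave in $t$. Evaluating it at the midpoints between $\hat t(p)$ and the points of $I_p$ gives
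\begin{equation*}
  \pi(\{p\})\ge\tfrac12\abs{I_p}\,\gamma Pe^{g_p/2}.
\end{equation*}
So the intervals with $g_p>\ln B$ have total length at most $2/(\gamma\sqrt B)=\gamma/2$. The others have total length greater than $\gamma/2$. For each of them $\gamma P<\hat\mu(p)\le BP$, whence $\abs{p}\ge-\log(BP)\ge-\frac12\log P$. By \eqref{kl},
\begin{equation*}
  \abs{I_p}\le\sqrt{2g_p/\abs{p}}\le2\sqrt{B/(-\log P)}.
\end{equation*}
Their number is thus at least $\gamma\sqrt{-\log P}/(4\sqrt B)$, and $\gamma/(4\sqrt B)\ge1/B$.
\end{IEEEproof}

To obtain the exponent $3/2$, we force the machine to provide such a family on linearly many scales. Repeated compression of a shrinking set of strings is in the spirit of the linear lower bound of Beigel et al.~\cite{B06} on enumerating Kolmogorov complexity.

\begin{theorem}\label{constlower}
Let $C$ be a prefix-free machine. Suppose that the set of $t\in(0,1)$ with $\sup_s\,(H_C^t(s)-H(s))<\infty$ has positive Lebesgue measure. Then there is $c>0$ such that
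\begin{enumerate}
\item $\#C^{-1}(s)\ge c\sqrt{H(s)}$ for every $s$, and
\item for every $n$, some $s$ of length $n$ has $\#C^{-1}(s)\ge cn^{3/2}$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Put $P(s)=\pi(C^{-1}(s))$. Then $\sum_sP(s)\le1$, and Theorem~\ref{coding} gives $P(s)=O(2^{-H(s)})$. For some $d\in\N$, the Borel set of those $t$ with $H_C^t(s)<H(s)+d$ for all $s$ has positive measure. Hence there is a rational $\gamma\in(0,1)$ such that, for every $s$, the set $C^{-1}(s)$ is $\gamma$-balanced and
\begin{equation}\label{Plower}
  P(s)\ge\gamma2^{-H(s)}.
\end{equation}
Lemma~\ref{balanced} gives (i) for all but finitely many $s$. Every symbol has a codeword, so (i) holds after decreasing $c$.

For (ii), let $C_k^{-1}(s)$ be the part of $C^{-1}(s)$ enumerated within $k$ steps, and let $P_k(s)=\pi(C_k^{-1}(s))$, a rational number. Call $s$ \textit{ready at $k$} if $C_k^{-1}(s)$ is $\gamma$-balanced. This relation is r.e., because the measure of an effectively open set is approximable from below. Since $P_k(s)\le P(s)$, every $s$ is ready at all large $k$.

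We build a function $r$, initially zero, by running the following process for all $a\in\N^+$ and $n\in\N$ in parallel. Let $J=\lfloor n/(3a)\rfloor$ and $A_0=\{0,1\}^n$. Find $k_0$ at which all $s\in A_0$ are ready. Then, for $j=0,\dotsc,J-1$:
\begin{enumerate}
\item[(a)] Let $A_{j+1}$ consist of the $2^{-3a}\#A_j$ elements of $A_j$ with the smallest values of $P_{k_j}$, ties being broken lexicographically.
\item[(b)] Add $2^{2a}P_{k_j}(s)$ to $r(s)$ for each $s\in A_{j+1}$.
\item[(c)] Search for $k_{j+1}>k_j$ at which every $s\in A_{j+1}$ is ready and satisfies $P_{k_{j+1}}(s)>2^aP_{k_j}(s)$.
\end{enumerate}
A process may remain in (c) forever. By the choice in (a),
\begin{equation*}
  \sum_{s\in A_{j+1}}P_{k_j}(s)\le\frac{1}{2^{3a}-1}\sum_{s\in A_j\setminus A_{j+1}}P(s).
\end{equation*}
For fixed $a$, the sets $A_j\setminus A_{j+1}$ are disjoint as $n$ and $j$ vary. Therefore $\sum_sr(s)\le\sum_a2^{2a}/(2^{3a}-1)<\infty$. By Theorem~\ref{coding} and \eqref{Plower}, there is $c_1$ with $r(s)\le c_1P(s)$ for all $s$.

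Now fix $a$ with $2^a>\max\{c_1,B^2\}$, where $B=16/\gamma^4$. Once (b) has been executed, each $s\in A_{j+1}$ satisfies
\begin{equation*}
  P(s)\ge2^{2a}P_{k_j}(s)/c_1>2^aP_{k_j}(s).
\end{equation*}
So for this $a$ every search succeeds. Given $n$, take $s\in A_J$ and put $x_j=P_{k_j}(s)$. For $j<J$ we have $x_j\le2^{-a(J-j)}\le B^{-2}$. By Lemma~\ref{balanced}, at least $\sqrt{J-j}/B$ codewords of $s$ have $\hat\mu(p)\in(\gamma x_j,Bx_j]$. These intervals are disjoint, since $\gamma x_{j+1}>\gamma B^2x_j\ge Bx_j$. Thus
\begin{equation*}
  \#C^{-1}(s)\ge\frac1B\sum_{j<J}\sqrt{J-j}\ge\frac{2}{3B}J^{3/2}.
\end{equation*}
This gives (ii) for $n\ge3a$, and decreasing $c$ covers smaller $n$.
\end{IEEEproof}

For position-dependent costs, an exponential number of codewords is unavoidable.

\begin{theorem}\label{exponential}
For each $\eps\in(0,1/2)$ there is $c>0$ with the following property. Let $C$ be a prefix-free machine. Whenever $s$ and $r$ satisfy $H_C^\theta(s)\le H(s)+r$ for all $\theta\in\Theta_\eps$, we have
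\begin{equation*}
  \log\#C^{-1}(s)\ge cH(s)-r/2-O(1).
\end{equation*}
\end{theorem}

\begin{IEEEproof}
Choose the $\theta_i$ independently and uniformly from $\{\eps,1-\eps\}$. Then $\E\sqrt{\mu_\theta(p)}=\alpha^{\abs{p}}$, where $\alpha=(\sqrt\eps+\sqrt{1-\eps})/2<2^{-1/2}$. Every codeword of $s$ has length at least $H(s)-O(1)$, so
\begin{align*}
  2^{-(H(s)+r)/2}&\le\E\sum_{p\in C^{-1}(s)}\sqrt{\mu_\theta(p)}\\
  &\le\#C^{-1}(s)\,\alpha^{H(s)-O(1)}.
\end{align*}
Take $c=-\log\alpha-1/2$.
\end{IEEEproof}

\section{The Distribution of Codewords}\label{distribution}

We now allow any number of codewords, and ask how well they can be spread over all position-dependent costs. The lower bound, Theorem~\ref{mainlower}, will follow from an inequality for weights on the discrete cube, Theorem~\ref{cube}. For $m\in(-1,1)^n$ and $v\in\{-1,1\}^n$, put
\begin{equation*}
  L_m(v)=\prod_{i=1}^n(1+m_iv_i).
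\end{equation*}
Thus $2^{-n}L_m$ is the product distribution with mean $m$.

The proof uses a random choice of $m$. Fix $\delta\in(0,1)$, and put $a=\artanh\delta$ and $\sigma_0=\tanh(a/4)$. Let $\sigma,z_1,\dotsc,z_n$ be independent, where $\sigma$ is uniform on $[\sigma_0/2,\sigma_0]$ and each $z_i$ has density proportional to $(1-z^2)^8$ on $(-1,1)$. Define
\begin{equation*}
  m_i=\sigma z_i,\quad S_i=\frac{16z_i}{\sigma(1-z_i^2)},\quad
  \xi_v=\frac{\ip{v-m}{S}^2}{4\norm{S}^2}.
\end{equation*}
Almost surely $S\neq0$. Also $\E\norm{S}^8\le n^4\,\E S_1^8=O(n^4)$.

\begin{lemma}\label{prior}
Let $n\ge2$ and $v\in\{-1,1\}^n$.
\begin{enumerate}
\item $\E\Div Z(m)=\E\ip{Z(m)}{S}$ for every $C^1$ map $Z\colon\R^n\to\R^n$.
\item $\E[L_m(v)e^{\xi_v}]\le\sqrt2$.
\item $\E[L_m(v)\mathbf 1\{\ln L_m(v)\in I\}]=O(1/n)$ for every interval $I$ of length $1$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
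Given $\sigma$, the vector $m$ has a compactly supported $C^1$ density $f$, and $\nabla f=-fS$ in the interior of its support. Integration by parts gives (i).

Changing the signs of $z_i$ and $v_i$ together preserves $L_m(v)$ and $\xi_v$. So the expectations in (ii) and (iii) do not depend on $v$. In particular, the one in (ii) equals $\E\sum_v2^{-n}L_m(v)e^{\xi_v}$. Fix $\sigma$ and $z$, draw $v$ from $2^{-n}L_m$, and put $X=\ip{v-m}{S}/\norm{S}$. Hoeffding's lemma gives $\E e^{uX}\le e^{u^2/2}$ for all $u\in\R$. With an independent standard normal variable $g$,
\begin{equation*}
  \E e^{X^2/4}=\E e^{gX/\sqrt2}\le\E e^{g^2/4}=\sqrt2.
\end{equation*}
This proves (ii).

For (iii), take $v=(1,\dotsc,1)$ and reweight the law of $(\sigma,z)$ by $L_m(v)$. We must bound the probability that $\sum_i\ln(1+\sigma z_i)\in I$ under the new law. Under it $\sigma$ is still uniform. Given $\sigma$, the summands are independent, identically distributed and uniformly bounded, and their variance is bounded away from zero. Their mean $\psi(\sigma)$ satisfies
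\begin{align*}
  \psi(\sigma)&=\E_{z_1}[(1+\sigma z_1)\ln(1+\sigma z_1)],\\
  \psi'(\sigma)&=\E_{z_1}[z_1\ln(1+\sigma z_1)],
\end{align*}
where $z_1$ has its original law. So $\psi'$ has a positive lower bound on $[\sigma_0/2,\sigma_0]$.

Fix $\sigma$, and let $r$ be the distance from $n\psi(\sigma)$ to $I$. Split the sum into two parts with at least $n/3$ terms each. By the Berry--Esseen theorem, either part falls in any given unit interval with probability $O(n^{-1/2})$. If the sum is in $I$, then one part differs from its mean by at least $r/2$, and the other falls in a unit interval determined by the first. By independence and Chebyshev's inequality, this has probability $O(n^{-1/2}\min\{1,n/r^2\})$. Averaging over $\sigma$ with the substitution $u=n\psi(\sigma)$ gives
\begin{equation*}
  O(n^{-3/2})\int_\R\min\Bigl\{1,\frac{n}{\operatorname{dist}(u,I)^2}\Bigr\}\,du=O(1/n),
\end{equation*}
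as required.
\end{IEEEproof}

The next theorem gains two factors of $n$. One comes from Lemma~\ref{prior}~(iii): a word spends only an $O(1/n)$ share of its weight at any one level of cost. The other expresses that words which serve all costs must serve a typical cost about $n$ times over. This second phenomenon is modeled on the theorem of Coxeter, Few, and Rogers~\cite{CFR59} that coverings of $\R^n$ by equal balls have density $\Omega(n)$. We replace their decomposition into simplices by Gibbs weights, and estimate these by integration by parts in the manner of Stein~\cite{St81}.

\begin{theorem}\label{cube}
For each $\delta\in(0,1)$ there is $K$ such that, for all $n\in\N^+$ and all $w\colon\{-1,1\}^n\to[0,\infty)$ with $\sum_vw(v)\le1$,
\begin{equation*}
  \min_{m\in[-\delta,\delta]^n}\ \max_v\ w(v)L_m(v)\le\frac{K}{n^2}.
\end{equation*}
\end{theorem}

\begin{IEEEproof}
Replacing $w$ by $(w+2^{-n})/2$ at most doubles the constant $K$, so we assume $w>0$. Let $\beta$ be the left-hand side. We may assume $n\ge2$ and $\beta\ge n^{-2}$.

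\textit{Step 1: a distribution on the cube for each $m$.}
For $x\in(-a,a)^n$, define
\begin{align*}
  \phi(x)&=\frac1n\ln\sum_v\bigl(w(v)e^{\ip{x}{v}}\bigr)^n,\\
  \rho_v&=\bigl(w(v)e^{\ip{x}{v}-\phi(x)}\bigr)^n,\qquad \bar v=\sum_v\rho_vv,\\
  b(x)&=\sum_{i=1}^n\frac{(\max\{\abs{x_i}-a/2,\,0\})^3}{a-\abs{x_i}}.
\end{align*}
The $\rho_v$ are positive and sum to $1$. Differentiation gives $\nabla\phi=\bar v$, $\nabla\rho_v=n\rho_v(v-\bar v)$, and
\begin{equation*}
  G:=\nabla^2\phi=n\sum_v\rho_v(v-\bar v)(v-\bar v)^{\mathsf T},
\end{equation*}
which is positive definite. The function $b$ is convex and $C^2$, and tends to infinity at the boundary. Its Hessian $B$ is positive semidefinite, of rank at most
\begin{equation*}
  k:=\#\{\,i\mid\abs{x_i}>a/2\,\}.
\end{equation*}
For each $m\in\R^n$, the function $\phi(x)+b(x)-\ip{m}{x}$ has a unique minimizer $x=x(m)$, characterized by
\begin{equation}\label{stationary}
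  m=\bar v+\nabla b(x).
\end{equation}
By the inverse function theorem, $x(m)$ is $C^1$ with Jacobian $J=(G+B)^{-1}$. From now on all these quantities are evaluated at $x(m)$. We put $Q=\sum_v\rho_v^2$.

\textit{Step 2: on average, the words chosen by $\rho$ serve $m$.}
Let $m$ be the random vector of Lemma~\ref{prior}. Put $y_i=\artanh m_i$, so that $\abs{y_i}\le a/4$, and let $\Lambda(x)=\sum_i\ln\cosh x_i$. Then $\nabla\Lambda(y)=m$, and
\begin{equation*}
  \ell_v:=\ln(w(v)L_m(v))=\ln w(v)+\ip{y}{v}-\Lambda(y).
\end{equation*}
The definition of $\beta$, applied at $(\tanh x_i)_i\in[-\delta,\delta]^n$, gives $\phi(x)\ge\Lambda(x)+\ln\beta$. The entropy of $\rho$ is at most $n\ln2$, so
\begin{align*}
  \sum_v\rho_v(\ln w(v)+\ip{x}{v})&=\phi(x)+\frac1n\sum_v\rho_v\ln\rho_v\\
  &\ge\Lambda(x)+\ln(\beta/2).
\end{align*}
Together with \eqref{stationary}, this yields
\begin{align*}
  \sum_v\rho_v\ell_v\ge{}&\ln(\beta/2)+\ip{x-y}{\nabla b(x)}\\
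  &+\bigl[\Lambda(x)-\Lambda(y)-\ip{x-y}{m}\bigr].
\end{align*}
The second term is nonnegative, since $b$ is convex and $\nabla b(y)=0$. The bracket is at least $\frac12(1-\delta^2)\norm{x-y}^2$, since $(\ln\cosh)''\ge1-\delta^2$ on $[-a,a]$. At least $k$ coordinates satisfy $\abs{x_i-y_i}\ge a/4$. With $c=(1-\delta^2)a^2/32$, we obtain
\begin{equation}\label{serve}
  \sum_v\rho_v\ell_v\ge\ln(\beta/2)+ck.
\end{equation}

Let $F=\sum_ve^{\ell_v+\xi_v}$ and $R=\ln(2F/\beta)$. Since $\ell_v+\xi_v\le\ln F$ for each $v$, \eqref{serve} implies
\begin{equation}\label{Rbound}
  0\le ck+\sum_v\rho_v\xi_v\le R.
\end{equation}
By Lemma~\ref{prior}~(ii), $\E F\le\sqrt2$. As $\beta\ge n^{-2}$, Markov's inequality shows that $R>\ln(4n^2)+u$ has probability at most $e^{-u}$. Hence
\begin{equation}\label{Rmoment}
  \E R^4=O(\ln^4n).
\end{equation}

\textit{Step 3: $\rho$ is spread out.}
We show that $\E Q=O(1/n)$. Consider the $C^1$ vector field
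\begin{equation*}
  Z(m)=\sum_v\rho_v^2\,(v-\bar v).
\end{equation*}
By the chain rule,
\begin{equation*}
  \Div Z=2\sum_v\rho_v\cdot n\rho_v(v-\bar v)^{\mathsf T}J(v-\bar v)-Q\tr(GJ).
\end{equation*}
In the semidefinite order, $n\rho_v(v-\bar v)(v-\bar v)^{\mathsf T}\preceq J^{-1}$. Therefore $n\rho_v(v-\bar v)^{\mathsf T}J(v-\bar v)\le1$. The matrix $J^{1/2}BJ^{1/2}$ has rank at most $k$ and eigenvalues in $[0,1]$, so $\tr(GJ)=n-\tr(BJ)\ge n-k$. Thus $\Div Z\le2-(n-k)Q$, and Lemma~\ref{prior}~(i) gives
\begin{equation}\label{stein}
  n\,\E Q\le2+\E[kQ]+\E\abs{\ip{Z}{S}}.
\end{equation}

We estimate the last two terms using $\abs{u}\le n/4+u^2/n$. First, \eqref{Rbound} and $Q\le1$ give
\begin{equation*}
  kQ\le\frac{nQ}{4}+\frac{R^2}{c^2n}.
\end{equation*}
Next put $X_v=\ip{v-\bar v}{S}$. A variance is at most the second moment about any point, so \eqref{Rbound} gives
\begin{equation*}
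  \sum_v\rho_vX_v^2\le\sum_v\rho_v\ip{v-m}{S}^2\le4\norm{S}^2R.
\end{equation*}
Since $\rho_v\le\sqrt Q$, it follows that
\begin{align*}
  \abs{\ip{Z}{S}}\le\sum_v\rho_v^2\abs{X_v}
  &\le\frac{nQ}{4}+\frac{4\sqrt Q\,\norm{S}^2R}{n}\\
  &\le\frac{nQ}{2}+\frac{16\norm{S}^4R^2}{n^3}.
\end{align*}
Substituting into \eqref{stein}, we get
\begin{equation*}
  \frac n4\,\E Q\le2+\frac{\E R^2}{c^2n}+\frac{16\,\E[\norm{S}^4R^2]}{n^3}.
\end{equation*}
By the Cauchy--Schwarz inequality, \eqref{Rmoment}, and $\E\norm{S}^8=O(n^4)$, the last two terms are $O((\ln^2n)/n)$. So $\E Q=O(1/n)$.

\textit{Step 4: comparison with the total weight.}
Put $\eta=\beta/32$, $A=\{v\mid e^{\ell_v}\ge\eta\}$, and
\begin{equation*}
  T=\sum_{v\in A}(e^{\ell_v}/\eta)^{1/2}.
\end{equation*}
By Jensen's inequality and \eqref{serve}, $\sum_v\rho_v(e^{\ell_v}/\eta)^{1/4}\ge2$. The terms outside $A$ contribute at most $1$, and those in $A$ contribute at most $\sqrt{QT}$. Hence $\sqrt{QT}\ge1$, and so
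\begin{equation}\label{product}
  \E Q\cdot\E T\ge1.
\end{equation}
If $\ell_v-\ln\eta\in[j,j+1)$ with $j\in\N$, then the term of $T$ indexed by $v$ is at most $e^{-j/2}w(v)L_m(v)/\eta$. For fixed $v$ and $j$, this condition confines $\ln L_m(v)$ to a fixed unit interval. By Lemma~\ref{prior}~(iii),
\begin{equation*}
  \E T\le\sum_v\sum_{j\ge0}\frac{e^{-j/2}w(v)}{\eta}\,O(1/n)=O\Bigl(\frac1{n\beta}\Bigr).
\end{equation*}
Step~3 and \eqref{product} now give $\beta=O(1/n^2)$.
\end{IEEEproof}

\begin{theorem}\label{mainlower}
Let $\eps\in(0,1/2)$, and let $C$ be a prefix-free machine. There is $d$ such that, for every $s\in\X$, some $\theta\in\Theta_\eps$ satisfies
\begin{equation*}
  H_C^\theta(s)\ge H(s)+2\log H(s)-d.
\end{equation*}
\end{theorem}

\begin{IEEEproof}
By Theorem~\ref{coding}, there is $d_0\in\N$ such that
\begin{equation}\label{kraft}
  \sum_{p\in C^{-1}(s)}2^{-\abs{p}}\le2^{-n},\quad\text{where } n=H(s)-d_0,
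\end{equation}
for all $s$. The finitely many $s$ with $n<1$ can be absorbed into $d$. For the others, every codeword has length at least $n$. Read the letters $0,1$ as $-1,1$. For $v\in\{-1,1\}^n$, let $w(v)$ be the sum of $2^{n-\abs{p}}$ over the codewords $p$ of $s$ which begin with $v$. Apply Theorem~\ref{cube} with $\delta=1-2\eps$, and let $m$ attain the minimum. Put $\theta_i=(1+m_i)/2$ for $i\le n$, and $\theta_i=1/2$ for $i>n$. A codeword $p$ of $s$ which begins with $v$ then satisfies
\begin{equation*}
  \mu_\theta(p)=2^{-\abs{p}}L_m(v)\le2^{-n}w(v)L_m(v)\le K2^{-n}/n^2.
\end{equation*}
Taking logarithms gives the result.
\end{IEEEproof}

The machine enters this proof only through \eqref{kraft}. Hence the lower bound $n+2\log n-O(1)$ also holds for some message in any instantaneous code for $2^n$ messages, computable or not, with any number of codewords per message.

In Theorem~\ref{mainlower} the costs depend on $C$ and $s$. One fixed sequence, along which the two letters become equally expensive, already forces the coefficient $2$ infinitely often.

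\begin{corollary}\label{single}
There is $\theta\in\Theta_{1/4}$ with $\theta_i\to1/2$ such that every prefix-free machine $C$ satisfies
\begin{equation*}
  \limsup_{s\to\infty}\frac{H_C^\theta(s)-H(s)}{\log H(s)}\ge2.
\end{equation*}
\end{corollary}

\begin{IEEEproof}
Let $C_1,C_2,\dotsc$ list each prefix-free machine infinitely often. Suppose that $\theta_1,\dotsc,\theta_r$ have been fixed before step $k$. Take $s$ with $H(s)$ large, and let $n>r$ be as in \eqref{kraft} for $C_k$. Repeat the preceding proof on positions $r+1,\dotsc,n$, with $\delta=1/(k+1)$, grouping the codewords by their letters in those positions. This fixes $\theta_{r+1},\dotsc,\theta_n$. Put $\theta_i=1/2$ for $n<i\le5n$.

However $\theta$ is continued within $\Theta_{1/4}$, a codeword $p$ of $s$ with $\abs{p}\le5n$ has $\mu_\theta(p)\le2^{r-n}K/(n-r)^2$. A longer one has $\mu_\theta(p)\le(3/4)^{5n}<2^{-2n}$. Here $r$, $K$, and $d_0$ do not depend on $s$. So we can choose $s$ with $H(s)\ge k$ and $H_{C_k}^\theta(s)\ge H(s)+(2-1/k)\log H(s)$.
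\end{IEEEproof}

Our last theorem shows that the coefficient $2$ in Theorem~\ref{mainlower} and Corollary~\ref{single} cannot be increased. The proof combines random binning, as in \cite{KT74}, with a random choice of codeword lengths. The doubly logarithmic term comes from a union bound over a net, much like the factor $\log n$ in Rogers' bound $O(n\log n)$ on covering density~\cite{R57}.

\begin{theorem}\label{mainupper}
Let $\eps\in(0,1/2)$, and let $V$ be an optimal prefix-free machine. There are an optimal prefix-free machine $W$ and $d\in\N$ with the following properties.
\begin{enumerate}
\item $H_W=H_V$.
\item For all $\theta\in\Theta_\eps$ and all $s$, writing $n=H(s)$,
\begin{equation*}
  H_W^\theta(s)\le n+2\log n+\log\log(n+1)+d.
\end{equation*}
\item $\#W^{-1}(s)\le2^{d(\abs{s}+1)}$ for all $s$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
By decreasing $\eps$, we may assume that $1/\eps$ is an integer. Let $d_1\in\N$ be a constant to be chosen. For large $n$ and a string $\tau$ with $\abs{\tau}\le3\log n$, put
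\begin{align*}
  N&=n+\lceil\log(n^2\log n)\rceil+d_1,&M&=c_02^{n-\abs{\tau}},\\
  l_0&=\lfloor\sqrt n\rfloor,&l_1&=2n/\eps.
\end{align*}
Let $\Gamma$ be the set of vectors in $[\eps,1-\eps]^{l_1}$ whose entries are multiples of $1/l_1$. For $\theta\in\Gamma$, let $G_\theta$ be the set of strings which are prefix-minimal subject to $\mu_\theta(p)\le2^{-N}$, and which have header $\tau$.

For large $n$ we have $(1-\eps)^{l_1}\le2^{-N}<\eps^{l_0}$, and the strings in $P(\tau)$ have length at most $l_0$. Hence every $p\in G_\theta$ satisfies
\begin{equation}\label{window}
  l_0<\abs{p}\le l_1,\qquad\eps2^{-N}<\mu_\theta(p)\le2^{-N},
\end{equation}
and $\mu_\theta(G_\theta)=\mu_\theta(P(\tau))$. By Lemma~\ref{header}~(ii),
\begin{equation}\label{Gsize}
  \#G_\theta\ge\kappa2^{N-\abs{\tau}}.
\end{equation}

A \textit{scheme} assigns a number $f(u)\in\{1,\dotsc,l_1\}$ to each $u\in\{0,1\}^{l_0}$, and one of $M$ colors to each string of length at most $l_1$. A string $p$ with $\abs{p}>l_0$ is \textit{active} if it has header $\tau$ and $\abs{p}=f(u)$, where $u$ is its prefix of length $l_0$. The active strings form a prefix-free set. The scheme is \textit{good} if, for every $\theta\in\Gamma$, every color occurs on an active string in $G_\theta$.

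Choose all numbers and colors independently and uniformly, and fix $\theta\in\Gamma$ and a color. Let $g(u,l)$ be the number of strings of length $l$ in $G_\theta$ which extend $u$. By \eqref{window},
\begin{equation*}
  g(u,l)\le(1-\eps)^{l_0}2^N/\eps\le M
\end{equation*}
for large $n$, since $2^N/M$ is bounded by a polynomial in $n$. For $0\le g\le M$ we have $(1-1/M)^g\le1-g/(2M)$. So the probability that the color is missing from the active strings of $G_\theta$ is
\begin{equation*}
  \prod_u\frac1{l_1}\sum_{l=1}^{l_1}\Bigl(1-\frac1M\Bigr)^{g(u,l)}
  \le\exp\Bigl(-\frac{\#G_\theta}{2Ml_1}\Bigr).
\end{equation*}
By \eqref{Gsize},
\begin{equation*}
  \frac{\#G_\theta}{2Ml_1}\ge\frac{\kappa\eps2^{d_1}}{4c_0}\,n\log n.
\end{equation*}
On the other hand, $\ln(M\,\#\Gamma)=O(n\log n)$, with a constant independent of $d_1$. We can therefore fix $d_1$, and then $n_0$, so that a good scheme exists whenever $n\ge n_0$ and $\abs{\tau}\le3\log n$. It can be found by exhaustive search.

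Define $D$ as follows. Whenever $U(\tau)=n$ is found with $n\ge n_0$ and $\abs{\tau}\le3\log n$, compute a good scheme for $n$ and $\tau$. Send each of its active strings of color $i$ to the $i$th distinct element enumerated into $\{\,s\mid H(s)\le n\le3\abs{s}\,\}$, if that element exists. By Lemma~\ref{header}~(i), $D$ is a prefix-free machine. Every $D$-codeword of $s$ has length at most $6\abs{s}/\eps$, so $\#D^{-1}(s)\le2^{6\abs{s}/\eps+1}$.

Given $s$, take $n=H(s)$ and $\tau=n^*$. Apart from finitely many $s$, we have $n_0\le n\le3\abs{s}$ and $\abs{\tau}\le3\log n$. By \eqref{count}, the index of $s$ in the enumeration is at most $M$. For $\theta\in\Theta_\eps$, choose $\theta'\in\Gamma$ with $\abs{\theta_i-\theta'_i}\le1/l_1$ for all $i\le l_1$. Since the scheme is good, $s$ has a codeword $p\in G_{\theta'}$. By \eqref{window},
\begin{equation*}
  \mu_\theta(p)\ge\Bigl(1+\frac1{\eps l_1}\Bigr)^{-l_1}\mu_{\theta'}(p)\ge e^{-1/\eps}\eps2^{-N}.
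\end{equation*}
Thus $H_D^\theta(s)\le N+O(1)$.

Finally, apply Lemma~\ref{merge} to $V$ and $D$. The added prefix has bounded cost. It shifts the positions of the remaining letters, which is harmless because $\Theta_\eps$ is closed under shifts. The finitely many exceptional symbols are absorbed into $d$.
\end{IEEEproof}

\end{document}
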